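\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Outsourcing an investment: a short proof of the existence of equilibria in the Espinosa--Hillairet--Jourdain--Pontier model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Espinosa, Hillairet, Jourdain and Pontier studied an outsourcing contract between two firms with exponential utilities. They proved that Nash and Stackelberg equilibria exist, whichever firm carries the debt. We give a short proof which treats the four cases through a single identity. It describes all the Nash equilibria. It also gives the optimality conditions for a Stackelberg equilibrium with a positive fixed payment, the equation for the cost-sharing rate holding whenever the second derivatives in its denominators exist and are non-zero. One clause of the original statement is false in general: it concerns the outsourcer's own investment, when investing raises the operational cost. We give a counterexample and prove a corrected clause.
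\end{abstract}

\section{Introduction}

A government or a company that needs an expensive facility can borrow in order to build it, or can leave the borrowing to the firm that will operate it. The second option is the basis of many public-private partnerships, whose costs and benefits are discussed in \cite{IMP}. Before comparing the two options, one has to know which contract the partners will sign under each of them.

Espinosa, Hillairet, Jourdain and Pontier \cite{EHJP} answer this question for two firms with exponential utilities. Their main result is the existence and description of Nash and Stackelberg equilibria under both options (Theorems 1, 2, 5 and 6; all our references to \cite{EHJP} are to its arXiv version). They obtain the Nash equilibria with a Lagrange multiplier. The Stackelberg equilibria take twelve auxiliary lemmas and propositions. For each option, the optimization is split over three subsets of the admissible set, and the controls are bounded on each subset separately. We know of no other proof.

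The tools used below are classical. Adding the certainty equivalents of the two parties, so that the transfers cancel, is the method of Holmstr\"om and Milgrom \cite{HM}. The optimality of proportional risk sharing under exponential utilities goes back to Borch \cite{Bo} and Wilson \cite{Wi}; see also Barrieu and El Karoui \cite{BEK}. In the first-best principal-agent problem, Martin and R\'eveillac \cite{MR} avoid multipliers by bounding the principal's utility in terms of the agent's. From \cite{EHJP} we take the computation of the operator's best responses and the use of the maintenance level as a variable. Our identity \eqref{key} also appears there, on the set where the participation constraint binds.

The simplification comes from using this identity everywhere. A slack participation constraint only adds a non-negative term to the outsourcer's loss. Moreover, the joint cost of risk is a strictly convex function of the cost-sharing rate with a critical point, so it tends to infinity in both directions. The leader therefore maximizes a continuous function which tends to $-\infty$ at infinity. No splitting of the admissible set, asymptotics of the best responses or multiplier is needed, and one argument serves for both options. No result of the works cited is used without proof. Remark \ref{rem:compare} compares our statements with those of \cite{EHJP}, including the one clause that has to be corrected. We do not revisit the applications in \cite{EHJP} to the comparison of the two options and to incomplete information.

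Section \ref{sec:pb} recalls the model and Section \ref{sec:main} states the results. Section \ref{sec:ex} presents the counterexample. The theorems are proved in Section \ref{sec:proofs}, and the counterexample is checked in Section \ref{sec:proofex}.

\section{Problem formulation}\label{sec:pb}

The model is that of \cite{EHJP}. The functions $\varphi,\psi,g,b^a,b^m,b^e$ below are increasing, concave and continuous on $\R_+$, and $C^1$ on $(0,\infty)$. All except possibly $g$ are non-negative. All except possibly $b^a$ satisfy the Inada conditions: the derivative tends to $+\infty$ at $0$ and to $0$ at $\infty$. We write $x^\pm=\max(\pm x,0)$.

\subsection{Costs and revenue}

Firm $I$ has a project operated by firm $J$. Three efforts are made: $a\ge0$ on the quality of the investment, $e\ge0$ on operations and $m\ge0$ on maintenance. The operational cost, borne by $J$, and the rent paid by $I$ to $J$ are
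\[
C^{op}=\mu-\varphi(e)-\delta\psi(a),\qquad R=\alpha+\beta C^{op}+\gamma g(m).
\]
Here $\delta\in\R$ is given and $(\alpha,\beta,\gamma)\in\R_+\times\R\times\R_+$ is the contract. The random variable $\mu$ is not almost surely constant, is bounded below by a constant $\underline\mu$, and satisfies $\E[\exp(\lambda\mu)]<\infty$ for every $\lambda\in\R$. The functions $\varphi,\psi,g$ are strictly concave, and $g$ takes a positive value. We assume $\varphi(\infty)+\delta^+\psi(\infty)<\underline\mu$, so that $C^{op}>0$.

The amount $D+a$, where $D>0$, has to be borrowed. In \emph{Situation 1}, firm $J$ chooses $a$ and borrows at the rate $r_J\ge0$. In \emph{Situation 2}, firm $I$ chooses $a$ and borrows at the rate $r_I\ge0$. In both, $I$ chooses the contract and $J$ chooses $(e,m)$.

\subsection{Optimization problems}

The efforts bring benefits $b^a(a)$, $b^e(e)$ and $b^m(m)$ to firm $I$, with $b^a$ bounded. Its aversion to debt is an increasing, strictly convex function $f$ on $\R_+$ with $f'(\infty)=\infty$. Thus
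\[
F(a):=b^a(a)-f\big((1+r_I)(D+a)\big)
\]
is continuous, strictly concave and tends to $-\infty$. We assume $F'(0)\in(0,+\infty]$. To treat the two situations together, set
\[
\big(\Phi(a),d(a)\big):=
\begin{cases}
\big(b^a(a),\ (1+r_J)(D+a)\big)&\text{in Situation 1,}\\
\big(F(a),\ 0\big)&\text{in Situation 2.}
\end{cases}
\]
With $U(x)=-\exp(-ux)$ and $V(x)=-\exp(-vx)$, where $u,v>0$, the payoffs are
\[
I=\Phi(a)+\E\big[U\big(b^m(m)+b^e(e)-R\big)\big],\qquad
J=\E\big[V\big(R-C^{op}-e-m-d(a)\big)\big].
\]
Firm $I$ is always subject to the participation constraint $J\ge V(0)$. In a \emph{Nash equilibrium}, the controls of each firm are optimal given those of the other. In a \emph{Stackelberg equilibrium}, $J$ plays its best response, and the leader $I$ optimizes taking this response into account, both in its payoff and in the constraint.

\section{Main results}\label{sec:main}

\subsection{Best responses of firm $J$ in Situations 1 and 2}

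The argument of $V$ in the payoff of firm $J$ is
\[
\alpha-(1-\beta)\mu+\big[(1-\beta)\varphi(e)-e\big]+\big[\gamma g(m)-m\big]+\big[(1-\beta)\delta\psi(a)-d(a)\big].
\]
Each bracket controlled by $J$ is strictly concave or strictly decreasing. Hence the best response is unique. It is given by
\begin{equation}\label{br}
e^*(\beta)=(\varphi')^{-1}\Big(\frac1{(1-\beta)^+}\Big),\quad
m^*(\gamma)=(g')^{-1}\Big(\frac1\gamma\Big),\quad
a^*(\beta)=(\psi')^{-1}\Big(\frac{1+r_J}{(\delta(1-\beta))^+}\Big),
\end{equation}
where $a^*$ concerns Situation 1 only, and each inverse takes the value $0$ at $1/0=+\infty$. These maps are continuous, and $m^*$ is an increasing homeomorphism of $\R_+$ with inverse $m\mapsto1/g'(m)$.

The equilibria are expressed through $\beta^*:=v/(u+v)$ and the continuous functions
\begin{align*}
G(m)&:=\frac{g(m)}{g'(m)}-m,\qquad\qquad P(a):=d(a)-\delta\psi(a),\\
C(\beta)&:=\frac1v\ln\E\big[\exp\big(v(1-\beta)(\mu-\varphi(e^*(\beta)))\big)\big],\\
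A(a,\beta,m)&:=C(\beta)-(1-\beta)\delta\psi(a)+e^*(\beta)+d(a)-G(m),\\
\tilde B(\beta,m)&:=\exp\big(u\big[m-b^m(m)+e^*(\beta)-b^e(e^*(\beta))+C(\beta)\big]\big)\,
\E\big[\exp\big(u\beta(\mu-\varphi(e^*(\beta)))\big)\big],\\
H_{\beta,m}(a)&:=F(a)-\exp(-u\delta\psi(a))\,\tilde B(\beta,m).
\end{align*}

\subsection{Nash equilibria}

\begin{lemma}\label{lem:GH}
\emph{(i)} For $c>0$, the equation $G(m)=c$ has a unique solution $G^{-1}(c)$. It is positive, and $\{G\le c\}=[0,G^{-1}(c)]$.

\emph{(ii)} The function $H_{\beta,m}$ attains its maximum on $\R_+$. If $\delta\ge0$, it is strictly concave and its unique maximizer is positive.
\end{lemma}

\begin{theorem}\label{th:nash}
In each situation there are infinitely many Nash equilibria. They are exactly the vectors $(\hat\alpha,\hat\beta,\hat\gamma,\hat e,\hat m,\hat a)$ such that
\[
\hat\beta=\beta^*,\quad \hat e=e^*(\beta^*),\quad \hat m\ge0,\quad \hat\gamma=1/g'(\hat m),\quad \hat\alpha=A(\hat a,\beta^*,\hat m)\ge0,
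\]
with $\hat a=a^*(\beta^*)$ in Situation 1, and $\hat a\in\arg\max_{\R_+}H_{\beta^*,\hat m}$ in Situation 2.

In Situation 1, the condition $\hat\alpha\ge0$ is equivalent to $\hat m\le G^{-1}(A(\hat a,\beta^*,0))$. In Situation 2, it holds whenever $\hat m\le G^{-1}(\hat e)$; if moreover $\delta\ge0$, then $\hat a$ is positive and unique for each $\hat m$.

In both situations $\hat\alpha+\hat\gamma>0$, and the payoffs are $J=V(0)$ and $I=\Phi(\hat a)-\exp(uP(\hat a))\tilde B(\beta^*,\hat m)$.
\end{theorem}

\subsection{Stackelberg equilibria}

Let $h(\lambda):=\E[\mu\exp(\lambda\mu)]/\E[\exp(\lambda\mu)]$. Where they make sense, define
\begin{align*}
S(\beta)&:=\frac{1}{(1-\beta)^2\varphi''(e^*(\beta))}\left(\frac\beta{1-\beta}+(b^e)'(e^*(\beta))\right),\\
\tilde S(\beta)&:=\frac{1+r_J}{\delta(1-\beta)^2\psi''(a^*(\beta))}
\left(\frac{(1+r_J)\beta}{1-\beta}+\frac{(b^a)'(a^*(\beta))}{u\exp(uP(a^*(\beta)))\,\tilde B(\beta,\hat m)}\right).
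\end{align*}
Here $\hat m$ is any solution of $(b^m)'(\hat m)=1$; they all give the same value of $\tilde B$.

\begin{theorem}\label{th:stack}
In each situation there is a Stackelberg equilibrium. Every Stackelberg equilibrium $(\hat\alpha,\hat\beta,\hat\gamma,\hat e,\hat m,\hat a)$ with $\hat\alpha>0$ has the following properties.
\begin{enumerate}
\item[(i)] $\hat e=e^*(\hat\beta)$, $(b^m)'(\hat m)=1$, $\hat\gamma=1/g'(\hat m)$ and $\hat\alpha=A(\hat a,\hat\beta,\hat m)$. The payoffs are $J=V(0)$ and $I=\Phi(\hat a)-\exp(uP(\hat a))\tilde B(\hat\beta,\hat m)$.
\item[(ii)] In Situation 1, $\hat a=a^*(\hat\beta)$. In Situation 2, $\hat a$ maximizes $H_{\hat\beta,\hat m}$ on $\{a\ge0:A(a,\hat\beta,\hat m)\ge0\}$; if moreover $\delta\ge0$, then $\hat a$ is positive and is the unique maximizer on all of $\R_+$.
\item[(iii)] $\hat\beta\le\beta^*$, except in Situation 1 with $\delta<0$, where either $\hat\beta\le\beta^*$ or $\hat\beta>1$.
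\item[(iv)] Provided that the second derivatives occurring on the right-hand side exist and are non-zero,
\begin{equation}\label{foc}
h(u\hat\beta)-h(v(1-\hat\beta))=
\begin{cases}
S(\hat\beta)+\tilde S(\hat\beta)&\text{in Situation 1 with }\delta>0,\\
\tilde S(\hat\beta)&\text{in Situation 1 with }\delta<0\text{ and }\hat\beta>1,\\
S(\hat\beta)&\text{in all other cases,}
\end{cases}
\end{equation}
and the inequality $\hat\beta\le\beta^*$ in (iii) is strict.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem \ref{th:nash} contains Theorems 1 and 2 of \cite{EHJP}. The function $B$ used there is $\tilde B(\beta^*,\cdot)$, because $u\beta^*=v(1-\beta^*)$. Theorem \ref{th:stack} corresponds to their Theorems 5 and 6, with the following differences.
\begin{itemize}
\item In Situation 2, \cite{EHJP} asserts that $\hat a$ maximizes $H_{\hat\beta,\hat m}$ on all of $\R_+$ for $\delta<0$ as well. On this point (ii) is weaker, and necessarily so: see Proposition \ref{prop:ex}.
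\item The proviso in (iv) is implicit in \cite{EHJP}. Their equations divide by the same second derivatives, and they deduce the strict inequality from these equations.
\item Formula (25) of \cite{EHJP} for $\tilde S$ omits a factor $u$ in an exponent. Our formula agrees with the one in their proof.
\item We include $\delta=0$ in Situation 1, and we do not need their assumption that $(\varphi')^{-1}\sim(\psi')^{-1}$ near $0$.
\end{itemize}
\end{remark}

\section{Example}\label{sec:ex}

When $\delta<0$ and $\beta<1$, lowering $a$ reduces the costs of firm $J$. To recover all of this saving, firm $I$ may need a negative $\alpha$, which is not allowed. This is the reason for the restriction on $a$ in Theorem \ref{th:stack}(ii).

Consider Situation 2 with $u=v=D=1$, $r_I=0$, $\delta=-1$, $\mu$ uniform on $[2,3]$, and
\begin{gather*}
\varphi(x)=\psi(x)=\frac{\sqrt x}{1+\sqrt x},\qquad b^m(x)=b^e(x)=2\sqrt x,\qquad f(x)=x^2,\\
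b^a(x)=\frac{tx}{1+x},\qquad g(x)=2\sqrt x+\kappa.
\end{gather*}
For $t>2$ and $\kappa\in\R$, these data satisfy our assumptions and all those of \cite{EHJP}.

\begin{proposition}\label{prop:ex}
For suitable $t>2$ and $\kappa\in\R$, there is a Stackelberg equilibrium with $\hat\alpha>0$ and $H_{\hat\beta,\hat m}(\hat a)<H_{\hat\beta,\hat m}(0)$.
\end{proposition}

\section{Proofs in Situations 1 and 2}\label{sec:proofs}

\subsection{Preliminaries}

Let $\Lambda(\lambda):=\ln\E[\exp(\lambda\mu)]$ and
\[
\rho(\beta):=\frac{\Lambda(u\beta)}u+\frac{\Lambda(v(1-\beta))}v,\qquad
M(m):=m-b^m(m),\qquad Q(e):=e-\varphi(e)-b^e(e).
\]
We have $J=V(y)$, where
\begin{equation}\label{y}
y:=\alpha+\gamma g(m)-\Big(e+m+d(a)+\frac1v\ln\E\big[\exp\big(v(1-\beta)C^{op}\big)\big]\Big)
\end{equation}
is the certainty equivalent of firm $J$. The participation constraint therefore reads $y\ge0$.

\begin{lemma}\label{lem:key}
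For all values of the controls,
\begin{equation}\label{key}
I=\Phi(a)-\exp\big(u\big[\,y+\rho(\beta)+M(m)+Q(e)+P(a)\,\big]\big).
\end{equation}
The function $\rho$ is strictly convex, is minimal at $\beta^*$, and tends to $+\infty$ as $|\beta|\to\infty$.
\end{lemma}

\begin{proof}
Put $s=\varphi(e)+\delta\psi(a)$, so that $C^{op}=\mu-s$. Then $I=\Phi(a)-\exp(ux)$, with
\begin{align*}
x&=\alpha+\gamma g(m)-b^m(m)-b^e(e)+\Lambda(u\beta)/u-\beta s,\\
y&=\alpha+\gamma g(m)-m-e-d(a)-\Lambda(v(1-\beta))/v+(1-\beta)s.
\end{align*}
Subtracting gives \eqref{key}. Next, $\Lambda'=h$, and $h'(\lambda)$ is the variance of $\mu$ under the probability with density proportional to $\exp(\lambda\mu)$. This variance is positive because $\mu$ is not constant. Hence $\rho'(\beta)=h(u\beta)-h(v(1-\beta))$ is strictly increasing, and it vanishes at $\beta^*$. The assertions on $\rho$ follow.
\end{proof}

When $e=e^*(\beta)$ and $\gamma=1/g'(m)$, the definitions of $A$ and $\tilde B$ give
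\begin{equation}\label{AB}
y=\alpha-A(a,\beta,m),\qquad \tilde B(\beta,m)=\exp\big(u[\rho(\beta)+M(m)+Q(e)]\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:GH}]
(i) The continuous function $\gamma\mapsto G(m^*(\gamma))=\max_{m\ge0}\{\gamma g(m)-m\}$ is convex and vanishes at $0$. It tends to $+\infty$ because $g$ takes a positive value. So it equals $c$ at one positive point, is smaller before that point and is larger after it. Since $m^*$ is an increasing homeomorphism of $\R_+$, the same holds for $G$.

(ii) The function $H_{\beta,m}\le F$ is continuous and tends to $-\infty$, so it has a maximum. If $\delta\ge0$, then $-\exp(-u\delta\psi)$ is concave and non-decreasing. Thus $H_{\beta,m}$ is strictly concave, and $0$ is not a maximizer since $F'(0)>0$.
\end{proof}

\subsection{Nash equilibria}

\begin{proof}[Proof of Theorem \ref{th:nash}]
Fix $(a,e,m)$. By \eqref{key}, the best contracts for $I$ are those minimizing $y+\rho(\beta)$ subject to $y\ge0$. At $\beta=\beta^*<1$, the large parenthesis in \eqref{y} is positive, because $C^{op}>0$. So $y=0$ can be achieved there with $\gamma=0$ and $\alpha>0$, and it cannot be achieved with $\alpha=\gamma=0$. Hence the best contracts are exactly those with
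\[
y=0,\qquad\beta=\beta^*,
\]
and they satisfy $\alpha+\gamma>0$.

Combining this with \eqref{br}, \eqref{key} and \eqref{AB} gives the stated relations and payoffs. In Situation 2, firm $I$ also chooses $a$. Its payoff under a best contract for $(a,\hat e,\hat m)$ is $H_{\beta^*,\hat m}(a)$, which gives the condition on $\hat a$. The existence of such an $\hat a$, and its properties for $\delta\ge0$, come from Lemma \ref{lem:GH}(ii).

Finally, $\hat\alpha=A(\hat a,\beta^*,0)-G(\hat m)$, and $A(\hat a,\beta^*,0)>\hat e>0$, again because $C^{op}>0$. Lemma \ref{lem:GH}(i) yields the assertions on $\hat m$. In particular, every $\hat m\in[0,G^{-1}(\hat e)]$ belongs to an equilibrium, so there are infinitely many.
\end{proof}

\subsection{Stackelberg equilibria, firm $I$ is leader}

\begin{proof}[Proof of Theorem \ref{th:stack}]
\emph{Step 1: existence.} Through $\gamma=1/g'(m)$, the leader in effect chooses $\alpha$ and a point $(a,\beta,m)$ of a non-empty closed set $Z$. This set is $\R_+\times\R\times\R_+$ in Situation 2, and its subset $\{a=a^*(\beta)\}$ in Situation 1. By \eqref{AB}, the constraints are $\alpha\ge0$ and $\alpha\ge A$. As $I$ is strictly decreasing in $\alpha$, the leader takes $\alpha=A^+$, and then $y=A^-$. By \eqref{key}, the Stackelberg equilibria thus correspond to the maximizers on $Z$ of the continuous function
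\begin{equation}\label{Pi}
\Pi:=\Phi(a)-\exp\big(u[A^-+L]\big),\qquad L:=\rho(\beta)+M(m)+Q(e^*(\beta))+P(a).
\end{equation}

The function $\Phi$ is bounded above. Each of $A^-,\rho,M,Q,P$ is bounded below; for the last three, note that $M'(\infty)=Q'(\infty)=1$ and $P\ge d-\underline\mu$. Furthermore, $\rho\to\infty$ as $|\beta|\to\infty$, and $M\to\infty$ as $m\to\infty$. As $a\to\infty$, we have $P\to\infty$ in Situation 1 and $\Phi\to-\infty$ in Situation 2. Therefore $\Pi\to-\infty$ as $a+|\beta|+m\to\infty$, and $\Pi$ attains its maximum on $Z$.

\medskip
\emph{Step 2: proof of (i) and (ii).} Suppose that $\hat\alpha>0$. Then $A(\hat a,\hat\beta,\hat m)=\hat\alpha>0$ and $y=0$, which gives the payoffs. The point $(\hat a,\hat\beta,\hat m)$ maximizes
\[
\Pi_0:=\Phi(a)-\exp(uL)
\]
on $Z\cap\{A\ge0\}$, and this set is a neighbourhood of the point in $Z$. In particular, $\hat m$ is a local minimizer of $M$. Since $M'(0)=-\infty$, we get $\hat m>0$ and $(b^m)'(\hat m)=1$.

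In Situation 2, $\Pi_0(a,\hat\beta,\hat m)=H_{\hat\beta,\hat m}(a)$, so $\hat a$ maximizes this function on the stated set. If $\delta\ge0$, Lemma \ref{lem:GH}(ii) shows that this local maximizer is the unique global one and is positive. The remaining relations are \eqref{br}.

\medskip
\emph{Step 3: proof of (iii).} Let $\bar a(\beta)=a^*(\beta)$ in Situation 1 and $\bar a(\beta)=\hat a$ in Situation 2. By Step 2, $\hat\beta$ is a local maximizer of $\pi(\beta):=\Pi_0(\bar a(\beta),\beta,\hat m)$.

The function $e^*$ is non-increasing, and so is $Q$ on $[0,e^*(0)]$, where $\varphi'\ge1$. Hence $\rho+Q\circ e^*$ is strictly increasing on $[\beta^*,\infty)$. Likewise, in Situation 1 with $\delta>0$, the function $a^*$ is non-increasing, and so is $P$ on $[0,a^*(0)]$, where $\delta\psi'\ge1+r_J$. In that case $P\circ\bar a$ is non-decreasing and $\Phi\circ\bar a$ is non-increasing on $[\beta^*,\infty)$. In Situation 1 with $\delta<0$, $\bar a$ is constant on $(-\infty,1]$. In the remaining cases it is constant on $\R$.

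Thus $\pi$ is strictly decreasing on $[\beta^*,1]$ in Situation 1 with $\delta<0$, and on $[\beta^*,\infty)$ otherwise. This excludes $\hat\beta\in(\beta^*,1]$ and $\hat\beta\in(\beta^*,\infty)$ respectively.

\medskip
\emph{Step 4: proof of (iv).} By (iii), $\hat\beta\ne1$. So each of $e^*$ and $\bar a$ is either constant near $\hat\beta$, or differentiable at $\hat\beta$ by \eqref{br} and the proviso in (iv). The equation $\pi'(\hat\beta)=0$ reads
\[
\rho'=-(Q\circ e^*)'+\left[\frac{(\Phi\circ\bar a)'}{u\exp(uL)}-(P\circ\bar a)'\right]\qquad\text{at }\hat\beta,
\]
where $\exp(uL)=\exp(uP(\hat a))\tilde B(\hat\beta,\hat m)$. The first term on the right vanishes if $\hat\beta>1$. If $\hat\beta<1$, it equals $S(\hat\beta)$, because $\varphi'(e^*(\beta))=1/(1-\beta)$ gives
\[
(e^*)'(\hat\beta)=\frac1{(1-\hat\beta)^2\varphi''(\hat e)},\qquad -Q'(\hat e)=\frac{\hat\beta}{1-\hat\beta}+(b^e)'(\hat e).
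\]
The bracket vanishes unless we are in Situation 1 with $\delta(1-\hat\beta)>0$. In that case it equals $\tilde S(\hat\beta)$, because $\delta\psi'(a^*(\beta))=(1+r_J)/(1-\beta)$ gives
\[
(a^*)'(\hat\beta)=\frac{1+r_J}{\delta(1-\hat\beta)^2\psi''(\hat a)},\qquad -P'(\hat a)=\frac{(1+r_J)\hat\beta}{1-\hat\beta}.
\]
This proves \eqref{foc}. If $\hat\beta=\beta^*$, its left-hand side would be zero. Its right-hand side would be negative, since $0<\beta^*<1$ and the second derivatives are negative by concavity. Hence $\hat\beta\ne\beta^*$.
\end{proof}

\section{Proof for the example}\label{sec:proofex}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
The function $\tilde B$ depends on neither $t$ nor $\kappa$. By \eqref{AB} and Steps 1 and 3 above, it attains its minimum $B_0>0$ exactly on a set $K\times\{1\}$, with $K\subset(-\infty,1/2]$ compact. Write $\Pi_t$ for the function \eqref{Pi}. Then
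\begin{equation}\label{bound}
\Pi_t(a,\beta,m)\le W_t(a):=\frac{ta}{1+a}-(1+a)^2-B_0\exp(\psi(a)),
\end{equation}
with equality if and only if $\beta\in K$, $m=1$ and $A(a,\beta,1)\ge0$. For $a>0$,
\[
W_t(a)-W_t(0)=\frac a{1+a}\big(t-\tau(a)\big),\qquad
\tau(a):=(1+a)\Big(2+a+B_0\frac{\exp(\psi(a))-1}a\Big).
\]
The continuous function $\tau>2$ tends to $+\infty$ at $0$ and at $\infty$. Let $t_1>2$ be its minimum, let $a_1>0$ be its smallest minimizer, and put $a_0=a_1/2$. For $\beta\in K$,
\[
A(a,\beta,1)=C(\beta)+(1-\beta)\psi(a)+e^*(\beta)-1-\kappa
\]
is strictly increasing in $a$. Choose $\kappa$ such that $\max_{\beta\in K}A(a_0,\beta,1)=0$, and let $\beta_1\in K$ attain this maximum.

On $\{a\le a_0\}$ we have $\Pi_{t_1}<W_{t_1}(0)$. For $a>0$ this holds because $\tau(a)>t_1$. For $a=0$ it holds because $A(0,\cdot,1)<0$ on $K$, so that \eqref{bound} is strict. Since $\Pi_{t_1}$ is continuous and tends to $-\infty$ at infinity,
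\[
\sup_{\{a\le a_0\}}\Pi_{t_1}<W_{t_1}(0)=W_{t_1}(a_1)=\Pi_{t_1}(a_1,\beta_1,1).
\]
Now $|\Pi_t-\Pi_{t_1}|\le|t-t_1|$. So for $t\in(2,t_1)$ close enough to $t_1$, a maximizer of $\Pi_t$ has first coordinate $\hat a>a_0$. Then $A(\hat a,\beta_1,1)>0$, and the equality case of \eqref{bound} shows that $(\hat a,\beta_1,1)$ is also a maximizer. It defines a Stackelberg equilibrium with $\hat\alpha>0$. Finally, $H_{\beta_1,1}=W_t$, and $W_t(\hat a)<W_t(0)$ because $t<t_1\le\tau(\hat a)$.
\end{proof}

\end{document}
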